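# Global Algorithmic Herding with Dispersed Learning Rates or a Narrow Projection Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dou, Goldstein, Li, and Yang (2026) show that Q-learning investors in a noisy competitive market herd on rational-expectations demand. Their global result needs a contraction condition that fails once the action space is wide. Without it, they obtain convergence only if learning is already near its limit. We prove almost-sure convergence of the same algorithm from every initial condition in their bounded economy, whenever the grid is fine, the bounds are wide, and the population is large. We require that the product of three quantities lie below a fixed threshold: the mass of the AI sector, the diameter of the set onto which the price rule projects aggregate AI demand, and the largest share of investors with similar learning rates. A narrow projection set suffices, and so do sufficiently dispersed learning rates. No gap between the best and second-best actions is needed, and the grid and the population can be refined at any relative speed. If the equilibrium is interior to the projection set, each of the $N$ investors has a limiting mean demand rule within $O(1/N)$ of it, up to exponentially small discretization errors.

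**Keywords:** Algorithmic Herding, Q-Learning, Rational Expectations, Heterogeneous Learning Rates, Global Convergence.

**JEL Classification:** C72, D83, G10.

## 1 Introduction

A reinforcement-learning trader starts with no model of the market and with arbitrary estimates of what its strategies are worth. Rational expectations describes a market of such traders only if learning reaches the equilibrium from these starting points. This paper gives conditions under which it does.

We work in the economy of Dou, Goldstein, Li, and Yang (2026, henceforth DGLY). AI investors choose linear demand schedules by Boltzmann Q-learning and trade against human investors and noise traders. The schedules lie on a finite grid and the shocks are truncated. The price rule projects the aggregate AI coefficients onto a compact set, which keeps prices finite.

DGLY's herding theorem (their Theorem 4) has two parts. The first gives global convergence under a contraction condition. That condition caps the width of the action space, so it cannot hold along the refinements that deliver rational expectations. The second part holds along those refinements but is local: if learning is near the fixed point at a late date, it converges with high probability. Whether learning ever gets there is left open. With discounting, the local part also needs a lower bound on the payoff gap between the two best actions.

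Our main result is almost-sure convergence from every initial condition, under a condition that does not tighten as the economy is refined. The condition bounds the product of the AI sector's mass, the diameter of the projection set, and the concentration of learning rates. It holds for every population DGLY consider if their projection set is chosen narrow, a choice made once and independently of the desired accuracy. It holds for any admissible projection set if learning rates are sufficiently dispersed. Polynomial learning rates with distinct exponents, for example, are enough in a large population.

We also strengthen the remaining parts of DGLY's theorem, and these improvements do not use the condition. Local lock-in needs no payoff gap. The required population size does not depend on the grid. The finite-population error falls from order $N^{-1/2}$ to order $N^{-1}$ and applies to each investor. One case remains open. With a large AI sector, a wide projection set, and concentrated learning rates, we exclude small persistent fluctuations but not large ones.

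The argument examines fluctuations one horizon at a time. Investors who learn slowly relative to the horizon barely move over it. Investors who learn quickly act, to first order, as if they submitted a moving average of past best responses. Negative price feedback passed through such an average cannot sustain a fluctuation, however strong the feedback is. That leaves the investors whose speed matches the horizon. If they have little influence at every horizon, all fluctuations are small, and a second-order estimate shows that small fluctuations vanish.

**Contributions and related literature.** The model, the Gaussian form of Boltzmann policies, and the triangular structure of best responses are due to DGLY. So is the observation that Gaussian symmetry makes the linearized response at the equilibrium a scalar multiple of the best-response Jacobian (their Proposition 26). We extend that observation to paths far from equilibrium and combine it with a decomposition by learning speed.

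The undiscounted algorithm is the procedure of Cominetti, Melo, and Sorin (2010), who prove global convergence under a contraction condition. Bravo (2016) does so for a variant based on visit counts. Convergence is not automatic: Goll, Heitzig, and Barfuss (2025) find stable cycles for the discounted algorithm in a prisoner's dilemma.

The idea that unequal learning rates help convergence is due to Leslie and Collins (2003, 2005), who build on Borkar (1997). They separate the players' time scales completely, and their Q-learning rule divides each update by the probability of the chosen action. We keep the unweighted update and also cover learning rates with bounded ratios. Giannitsarou (2003) and Honkapohja and Mitra (2006) study the stability of rational expectations under heterogeneous forecasting rules. Our Lemma 9 is a form of the classical positivity property of completely monotone Volterra kernels (Friedman, 1963; Clément and Nohel, 1981). The passage from mean dynamics to the stochastic recursion follows the methods of Benaïm (1999) and Borkar (2002).

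## 2 The Baseline Model

### 2.1 Model Setup

**Assets and human investors.** In each period, an asset in supply $S$ pays $v\sim\mathcal N(\bar v,1/\tau_v)$, and noise traders demand $z\sim\mathcal N(0,1/\tau_z)$. At price $p$, human investors demand $\bar\beta^M_\eta v-\bar\beta^M_p p+\bar\mu^M$ in total. DGLY derive these coefficients from cursed and level-$k$ reasoning. As in their herding theorem, the coefficients stay fixed while the algorithms learn.

**AI investors.** The AI sector has mass $\phi>0$. Investor $j$ observes $\eta_j=v+e_j$, where $e_j\sim\mathcal N(0,1/\tau_A)$. All shocks are independent of one another and over time. A demand schedule, or arm, is a vector $y\in\mathbb R^3$. It gives the position and profit

$$x=y_1\eta_j-y_2p+y_3,\qquad \pi=(v-p)x-\tfrac{\gamma}{2}x^2,\qquad \gamma>0 .$$

Appendix A.8 covers AI investors without private signals.

### 2.2 Equilibrium Demand Schedules

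When the average AI schedule is $m\in\mathbb R^3$, define

$$\zeta(m)=\bar\beta^M_\eta+\phi m_1,\qquad \xi(m)=\bar\beta^M_p+\phi m_2,\qquad \mu(m)=\bar\mu^M+\phi m_3-S .$$

If $\xi(m)>0$, the atomistic market clears at $p_m=(\zeta(m)v+z+\mu(m))/\xi(m)$. The optimal position of a price taker is $(\mathbb E[v\mid\eta,p_m]-p_m)/\gamma$. Its coefficients are

$$T(m)=\frac{1}{\gamma\hat\tau}\big(\tau_A,\ \hat\tau-\zeta\tau_z\xi,\ \tau_v\bar v-\zeta\tau_z\mu\big),\qquad \hat\tau=\tau_v+\tau_A+\zeta^2\tau_z . \tag{1}$$

The expected profit of schedule $y$ is

$$\Pi(y;m)=\Pi(T(m);m)-\tfrac12\,(y-T(m))^\top H(m)\,(y-T(m)), \tag{2}$$

where $H(m)$ is $\gamma$ times the second-moment matrix of $(\eta,-p_m,1)$ and is positive definite.

Differentiating (1) shows that $DT$ is lower triangular, with diagonal

$$-\frac{\phi\zeta\tau_z}{\gamma\hat\tau}\Big(\frac{2\tau_A}{\hat\tau},\ 1,\ 1\Big). \tag{3}$$

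Rational-expectations demand is a point $m^*=T(m^*)$. If $\bar\beta^M_\eta\ge0$ and $\gamma\bar\beta^M_p+\phi>0$, there is exactly one such point with $\xi(m^*)>0$, and it has $\zeta(m^*)>0$ (DGLY, Lemma 20 and Theorem 21).

## 3 Algorithmic Herding

Learning takes place in DGLY's finite approximation of this market.

**Definition 1** (Discretized bounded environment)**.** *There are $N$ AI investors, each of mass $\phi/N$. The set of arms $\mathcal X$ is a product of three equally spaced lattices with meshes at most $\delta$, each restricted to a bounded interval centered at zero with half-width at least $B$. Each shock is conditioned on a bounded interval centered at its mean with half-width at least $B$. Given arms $A^1,\dots,A^N$ with average $\bar A$, the price is*

$$p=p_\nu+\frac{\phi}{N\xi(\nu)}\sum_{l=1}^N A^l_1e_l,\qquad \nu=\operatorname{proj}\bar A, \tag{4}$$

*where $\operatorname{proj}$ is the projection onto a compact rectangle $K$. The coarseness of the environment is $\epsilon=\delta+B^{-1}+N^{-1/2}$.*

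Investor $j$ keeps a value $Q^j_t(y)$ for each arm. Given the history, investors draw their arms $A^j_t$ independently, with probabilities $\sigma_j(y)\propto\exp(Q^j_t(y)/\vartheta_j)$. After observing its profit $\pi^j_t$, investor $j$ updates only the arm it used:

$$Q^j_{t+1}(y)=Q^j_t(y)+\alpha_{j,t}\mathbf 1\{A^j_t=y\}\big[\pi^j_t+\rho_j\max Q^j_t-Q^j_t(y)\big]. \tag{5}$$

For a value profile $\mathbf Q$, let $m_j(\mathbf Q)=\sum_y\sigma_j(y)\,y$ be investor $j$'s mean schedule, and let $m(\mathbf Q)=N^{-1}\sum_jm_j(\mathbf Q)$. Let $R^j(\mathbf Q,y)$ be investor $j$'s expected profit from arm $y$ when the others follow their policies.

**Definition 2** (Mean-field fixed point)**.** *The Bellman residual is $\Gamma^j(\mathbf Q,y)=R^j(\mathbf Q,y)+\rho_j\max Q^j-Q^j(y)$. A mean-field fixed point is a profile at which every residual is zero.*

Fix numbers $L\ge1$, $0<\underline\vartheta\le\bar\vartheta$, and $0\le\bar\rho<1$.

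**Assumption 1** (Projection set)**.** *We have $\phi\le L$. Every $m\in K$ satisfies $|m|\le L$, $\xi(m)\ge1/L$, and $\zeta(m)\ge0$.*

**Assumption 2** (Algorithm types)**.** *For each $j$, $\vartheta_j\in[\underline\vartheta,\bar\vartheta]$ and $\rho_j\in[0,\bar\rho]$. The learning rates $\alpha_{j,t}\in(0,1]$ are deterministic, with $\sum_t\alpha_{j,t}=\infty$ and $\sum_t\alpha_{j,t}^2<\infty$. For all $i,j$, the limit $c_{ij}=\lim_t\alpha_{i,t}/\alpha_{j,t}$ exists in $[0,\infty]$.*

The projection sets constructed in DGLY's Appendix A.7 satisfy Assumption 1 for some $L$. Their learning rates, which have the common-base form $\alpha_{j,t}=c_j\bar\alpha_t$, satisfy Assumption 2. We measure the *concentration of learning rates* by

$$\chi=\max_j\frac1N\,\#\{i:1\le c_{ij}\le2\}\in[1/N,1].$$

This is the largest share of investors whose long-run learning rates lie within a factor of two of one another.

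A constant is *uniform* if it depends only on $L,\underline\vartheta,\bar\vartheta,\bar\rho$, and the parameters of Section 2.1 other than $\phi$. In particular, it does not depend on $K$, the grid, the truncation, $N$, or the learning rates.

### 3.1 Theoretical Results

Assumptions 1 and 2 are maintained throughout. There are uniform constants $r,\epsilon_0>0$ for which the following results hold. Proposition 1 concerns convergence, Proposition 2 locates the limit, and Proposition 3 treats lock-in. The theorem follows from the first two.

**Proposition 1** (Uniqueness and convergence of learning)**.** *If $\epsilon\le\epsilon_0$, there is exactly one mean-field fixed point $\mathbf Q^*$. From every initial profile, $\mathbf Q_t\to\mathbf Q^*$ almost surely on the event*

$$\phi\,\chi\,\limsup_{s,t\to\infty}\big|\operatorname{proj}m(\mathbf Q_t)-\operatorname{proj}m(\mathbf Q_s)\big|\le r . \tag{6}$$

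The proof is in Appendix A. A market that fails to converge must keep moving its projected mean coefficients by more than $r/(\phi\chi)$. The more dispersed the learning rates, the larger these movements must be.

**Proposition 2** (Distance to rational-expectations demand)**.** *Suppose $\epsilon\le\epsilon_0$ and $m^*$ lies in the interior of $K$. Then*

$$\max_j|m_j(\mathbf Q^*)-m^*|\le C_K\Big(\frac1N+e^{-c/\delta^2}+e^{-cB^2}\Big), \tag{7}$$

*where $c>0$ is uniform and $C_K$ depends only on uniform constants and the distance from $m^*$ to the boundary of $K$.*

Exploration moves realized prices by order $N^{-1/2}$. To first order these movements have mean zero, so their effect on expected profits is only of order $N^{-1}$, like individual price impact.

**Proposition 3** (Lock-in without a payoff gap)**.** *Suppose $\epsilon\le\epsilon_0$ and $\alpha_{j,t}=c_j\bar\alpha_t$ with $c_j>0$. For every sufficiently small closed ball $\mathcal U$ around $\mathbf Q^*$, there are a concentric ball $\mathcal U^{\rm in}$ and a constant $C'$ with the following property. Conditional on any history with $\mathbf Q_b\in\mathcal U^{\rm in}$, the process stays in $\mathcal U$ and converges to $\mathbf Q^*$ with probability at least $1-C'\sum_{t\ge b}\bar\alpha_t^2$. The date $b$ may be a finite stopping time.*

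This is DGLY's lock-in conclusion without their Assumption 4 and condition (A69). Ties between best arms are allowed, because the proof uses only the Lipschitz continuity of the maximum.

**Theorem 4** (Global algorithmic herding)**.** *Suppose Assumptions 1 and 2 hold, $\epsilon\le\epsilon_0$, and*

$$\phi\,\chi\,\operatorname{diam}K\le r . \tag{8}$$

*Then, from every initial profile, $\mathbf Q_t$ converges almost surely to the unique mean-field fixed point. If $m^*$ lies in the interior of $K$, then almost surely*

$$\lim_{t\to\infty}\max_j|m_j(\mathbf Q_t)-m^*|\le C_K\Big(\frac1N+e^{-c/\delta^2}+e^{-cB^2}\Big).$$

*Condition (8) holds in each of the following cases.*

1. ***Narrow projection set.*** *$\operatorname{diam}K\le r/\phi$, with any learning rates allowed by Assumption 2.*
2. ***Distinct exponents.*** *$\alpha_{j,t}=(t+1)^{-\theta_j}$ with distinct $\theta_j\in(1/2,1]$, and $N\ge2L^2/r$, with any $K$ allowed by Assumption 1.*
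3. ***Dispersed multipliers.*** *$\alpha_{j,t}=2^{-Dj/N}\bar\alpha_t$ with $N\ge D\ge4L^2/r$, with any $K$ allowed by Assumption 1.*

DGLY's contraction condition (A30) has no comparable range. Their formulas (A21) and (A23) show that, for $N\ge2$, its modulus is at least $2\phi B^2/(\bar\vartheta\min_K\xi)$. It therefore fails for all large $B$. Condition (8) involves neither $B$ nor $\delta$.

Cases 1 and 3 lie within DGLY's own assumptions. In case 1, fix $L$ so that Assumption 1 holds near $m^*$, and then carry out their construction of $K$ with short enough intervals. In case 3, the multipliers stay in $[2^{-D},1]$ as $N$ grows. In all three cases, the error vanishes along any sequence with $\delta\to0$ and $B,N\to\infty$. DGLY take these limits in order and make no claim about simultaneous refinement.

The theorem has limits. We do not compute $r$ or $\epsilon_0$, and they may be very small at low temperatures. We give no rate of convergence in $t$. We do not know whether (8) can be dropped.

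# Appendix

## A Proofs of Global Convergence and Herding

Sections A.1–A.3 give estimates that hold uniformly across environments, and Section A.4 applies them to fixed points. Sections A.5 and A.6 contain the main argument, which shows that the mean dynamics cannot sustain fluctuations. Section A.7 returns to the stochastic recursion.

### A.1 Conventions and Boltzmann estimates

The letters $C,c$ denote positive uniform constants that may change from line to line. We assume $\epsilon\le\epsilon_0\le1$ and reduce $\epsilon_0$ finitely many times. Let $h$ be the volume of a grid cell, and define

$$\langle G\rangle=h\sum_{y\in\mathcal X}G(y),\qquad w(y)=(1+|y|)^4,\qquad \|q\|=\max_{y\in\mathcal X}\frac{|q(y)|}{w(y)},\qquad \|\mathbf Q\|=\max_j\|Q^j\| .$$

A quantity is $O(\beta)$ if it is bounded by $C\beta$. If it depends on $y$, we allow the bound $C\beta\,w(y)^d$ with a uniform exponent $d$.

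On $K$, the matrices $H$ and $H^{-1}$ are uniformly bounded. So are the first two derivatives of $H$, of $T$, and of the coefficients of the quadratic $\Pi(\cdot;m)$. These objects depend on $m$ only through $\phi m$, so their Lipschitz constants are at most $C\phi$. By (3), for $n,n'\in K$,

$$T(n)-T(n')=\overline{DT}\,(n-n'), \tag{A1}$$

where the averaged Jacobian $\overline{DT}$ is bounded and lower triangular with nonpositive diagonal. The letter $P$ always denotes a diagonal matrix with entries in $[0,1]$. The matrix $I-P\,\overline{DT}$ is then triangular with diagonal at least one, so its inverse is uniformly bounded.

Call $q:\mathcal X\to\mathbb R$ *$\Lambda$-tame* if

$$-\Lambda w(y)\le q(y)\le\Lambda-|y|^2/\Lambda\qquad\text{for all }y\in\mathcal X,$$

and *tame* if this holds with a uniform $\Lambda$. For a temperature $\vartheta\in[\underline\vartheta,\bar\vartheta]$, put

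$$f_q=\frac{e^{q/\vartheta}}{\langle e^{q/\vartheta}\rangle},\qquad M(q)=\langle yf_q\rangle .$$

The Boltzmann policy is $hf_q$ and its mean is $M(q)$. Let $g_n$ be the density of $\mathcal N(T(n),\vartheta H(n)^{-1})$. The temperature is always that of the investor under discussion.

**Lemma 5** (Boltzmann estimates)**.**

*(a) If $G\in C^1(\mathbb R^3)$ and $|G|+|\nabla G|\le\beta e^{-c|y|^2}$, then $\langle G\rangle=\int G+O(\beta\epsilon)$.*

*(b) If $q$ is tame, then $|\max q|\le C$, its maximizers satisfy $|y|\le C$, and $e^{-Cw(y)}\le f_q(y)\le Ce^{-c|y|^2}$.*

*(c) If $q,q'$ are tame and $q-q'=O(\beta)$, then $\max q-\max q'$, $\log(f_q/f_{q'})$, and $\langle w^d|f_q-f_{q'}|\rangle$ are $O(\beta)$ for each fixed $d$. Moreover,*

$$M(q)-M(q')=\vartheta^{-1}\big\langle f_{q'}\,(y-M(q'))\,(q-q')\big\rangle+O(\beta^2).$$

*(d) For $n\in K$, the function $\Pi(\cdot;n)$ is tame, with density $(1+O(\epsilon))g_n$ and mean $T(n)+O(\epsilon)$.*

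*Proof.* For (a), compare $G$ on each cell with its value at the grid point. The errors sum to $O(\beta\delta)$, and the region not covered by cells contributes $O(\beta e^{-cB^2})$.

For (b), the grid points in the unit ball have total cell volume at least $c$, and $q\ge-C$ there. Together with the upper bound on $q$, this gives $c\le\langle e^{q/\vartheta}\rangle\le C$ and each claim.

For (c), the bound on the maxima follows from (b). The segment $q'+s(q-q')$, $s\in[0,1]$, consists of tame functions. Along it, the derivative of $\log f$ is $\vartheta^{-1}(q-q'-\langle f\,(q-q')\rangle)=O(\beta)$. The first derivative of $M$ is $\vartheta^{-1}$ times the covariance of $y$ with $q-q'$. The second derivative is a third central moment, quadratic in $q-q'$, and is $O(\beta^2)$ by (b).

Part (d) follows from (2) and (a). □

### A.2 An absorbing set

Fix the arms, with $A^j=y$. Let $\varsigma^2$ be the variance of a truncated signal error, and put

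$$\iota=\frac{\phi}{N\xi(\nu)},\qquad \Xi=\frac1N\sum_{l\ne j}(A^l_1)^2 .$$

Let $\Pi^0(y;\nu)$ be the expected profit, under the truncated shocks, of the position $y_1v-y_2p_\nu+y_3$ at price $p_\nu$. The signal errors are independent and centered. By (4), investor $j$'s expected profit given the arms is therefore

$$\Pi^0(y;\nu)-\varsigma^2y_1^2\Big[\iota(1-\iota y_2)+\frac\gamma2(1-\iota y_2)^2\Big]+\varsigma^2\iota^2N\,\Xi\Big[y_2-\frac\gamma2y_2^2\Big]. \tag{A2}$$

The second-moment matrix of $(v,p_\nu,1)$ has bounded entries and determinant $\operatorname{Var}(v)\operatorname{Var}(z)/\xi^2\ge c$. Hence $\Pi^0\le C-2c|y|^2$. Completing squares bounds the second term above by $\varsigma^2\iota^2y_1^2/(2\gamma)$, which is at most $c|y|^2$ for large $N$. The third term is at most $C\Xi/N$. Thus

$$-C(1+\Xi/N)\,w(y)\ \le\ \text{(A2)}\ \le\ C(1+\Xi/N)-c|y|^2 . \tag{A3}$$

In a fixed environment, profits are bounded by some $\pi_{\max}$. The recursion (5) keeps all values below the larger of $\max_{j,y}|Q^j_0(y)|$ and $\pi_{\max}/(1-\bar\rho)$ in absolute value. All choice probabilities therefore stay bounded away from zero. Write

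$$Q^j_{t+1}(y)=Q^j_t(y)+\alpha_{j,t}\big[\sigma_j(y)\,\Gamma^j(\mathbf Q_t,y)+\upsilon^j_{t+1}(y)\big]. \tag{A4}$$

The $\upsilon^j_{t+1}$ are bounded martingale differences, so each series $\sum_t\alpha_{j,t}\upsilon^j_{t+1}$ converges almost surely.

**Lemma 6** (Absorption)**.** *There is a uniform $\Lambda_0$ such that every fixed point, and almost surely every limit point of $\mathbf Q_t$, has $\Lambda_0$-tame components.*

*Proof.* Add the tail $\sum_{s\ge t}\alpha_{j,s}\upsilon^j_{s+1}(y)$ to $Q^j_t(y)$. By (A4), the resulting sequence moves toward $R^j(\mathbf Q_t,y)+\rho_j\max Q^j_t+o(1)$, with weights $\alpha_{j,t}\sigma_j(y)\in(0,1]$ whose sum diverges. The lower and upper limits of $Q^j_t(y)$ therefore lie between those of this target.

Let $\bar\Xi=\limsup_t\max_j\langle|y|^2f_{Q^j_t}\rangle$, which is finite, and let $\Lambda=1+\bar\Xi/N$. By (A3), the limit points of $R^j(\mathbf Q_t,y)$ lie between $-C\Lambda w(y)$ and $C\Lambda-c|y|^2$. Maximizing over arms gives

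$$\limsup_t\max Q^j_t\le C\Lambda+\rho_j\limsup_t\max Q^j_t .$$

One arm in the unit ball gives the corresponding inequality for the lower limit. The limit points of $\max Q^j_t$ are thus at most $C\Lambda$ in absolute value. Every limit point of $\mathbf Q_t$ then satisfies

$$-C\Lambda w(y)\le Q^j(y)\le C\Lambda-c|y|^2 .$$

Its densities are at most $e^{C\Lambda-c|y|^2}$, and so at most $e^{-c|y|^2/2}$ where $|y|^2\ge2C\Lambda/c$. Their second moments are therefore at most $C\Lambda$. This proves $\bar\Xi\le C(1+\bar\Xi/N)$, and hence $\bar\Xi\le2C$ when $N\ge2C$. So $\Lambda$ is uniformly bounded.

At a fixed point, the same inequalities hold without taking limits. □

Let $\mathcal Q$ be the compact set of profiles with $2\Lambda_0$-tame components. It contains the $\Lambda_0$-tame profiles in its interior, so almost surely $\mathbf Q_t\in\mathcal Q$ for all large $t$. By (A3) and Lemma 5(b), $R^j(\mathbf Q,\cdot)$ is tame for $\mathbf Q\in\mathcal Q$.

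### A.3 Finite-population payoffs

The projection has kinks, and learning may spend time near them. We therefore work with the expected projected aggregate

$$n(\mathbf Q)=\mathbb E[\operatorname{proj}\bar A]\in K,$$

in which sampling smooths the kinks.

**Lemma 7** (Payoff approximation)**.** *Let $\mathbf Q,\mathbf Q'\in\mathcal Q$ and $U=\|\mathbf Q-\mathbf Q'\|$. Primes denote evaluation at $\mathbf Q'$. For every $j$:*

*(a) $|n-\operatorname{proj}m|\le CN^{-1/2}$ and $\|R^j-\Pi(\cdot;n)\|\le C(N^{-1}+e^{-cB^2})$.*

*(b) $n-n'=P(m-m')+O(\epsilon U)$ for some $P$.*

*(c) $\|R^j-R^{j\prime}-\Pi(\cdot;n)+\Pi(\cdot;n')\|\le C\epsilon U$.*

*(d) $M(R^j)-M(R^{j\prime})=T(n)-T(n')+O(\epsilon U)$.*

*Proof.* For $s\in[0,1]$, let each investor $l$ use the policy $(1-s)\sigma_l'+s\sigma_l$. Write $n_s$ and $R^j_s$ for the resulting objects, and use dots for derivatives in $s$. All these policies have densities at most $Ce^{-c|y|^2}$, so $R^j_s$ is tame. By Lemma 5(c), $\sum_xw(x)|\dot\sigma_l(x)|\le CU$.

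Let $\Pi_B$ be $\Pi$ computed with the truncated shocks. Only the variances change, so the coefficients of $\Pi_B-\Pi$ and their derivatives are $O(e^{-cB^2})$. Expression (A2) equals

$$\Pi_B(y;\nu)+N^{-1}\big[F_0(y;\nu)+\Xi F_1(y;\nu)\big], \tag{A5}$$

where $F_0$, $F_1$, and their derivatives in $\nu$ are bounded by $Cw(y)$.

*Part (a).* Independence gives $\mathbb E|\bar A-\mathbb E\bar A|^2\le C/N$. Since projection is nonexpansive, this proves the first claim and gives $\mathbb E|\nu-n_s|^2\le C/N$.

Forcing investor $j$'s arm to be $y$ moves $\nu$ by at most $(|y|+|A^j|)/N$. By (A5), $R^j_s(y)$ is therefore within $Cw(y)/N$ of $\mathbb E\,\Pi_B(y;\nu)$. Expand the latter around $n_s$. The linear term has mean zero, and the remainder has mean at most $Cw(y)/N$ in absolute value. This proves the second claim for every $s$.

*Part (b).* By the density bound, a coordinate of an arm lies in a given interval of length $\lambda$ with probability at most $C(\lambda+\delta)$. Its variance is therefore at least $c$.

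We use the Berry–Esseen theorem (Feller, 1971, Section XVI.5). For independent centered summands with total variance $\Sigma^2$, the distribution function of the sum differs from that of $\mathcal N(0,\Sigma^2)$ by at most $6\Sigma^{-3}$ times the sum of the third absolute moments. Consequently, a coordinate of a sum of at least $N-2$ arms lies in a given interval of length $\lambda$ with probability at most $C(1+\lambda)N^{-1/2}$.

Write $K=K_1\times K_2\times K_3$, and let $P_s$ have diagonal entries $\Pr(\bar A_i\in K_i)$. For $l\ne j$, let $\bar A^{y,x}$ be the average after replacing $A^j$ by $y$ and $A^l$ by $x$, and let $\nu^{y,x}$ be its projection. Then

$$\mathbb E[\nu_i^{y,x}-\nu_i^{y,0}]=\frac{x_i}{N}\int_0^1\Pr(\bar A_i^{y,ux}\in K_i)\,du .$$

Condition on $A^j$ and $A^l$. The events $\{\bar A^{y,ux}_i\in K_i\}$ and $\{\bar A_i\in K_i\}$ differ only if the sum of the other arms has its $i$th coordinate in one of two intervals of length at most $|x|+|y|+|A^j|+|A^l|$. Hence

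$$\big|\mathbb E[\nu^{y,x}-\nu^{y,0}]-N^{-1}P_sx\big|\le CN^{-3/2}(1+|y|)(1+|x|)^2 . \tag{A6}$$

The same estimate, without the factor $1+|y|$, holds when only $A^l$ is replaced.

Because $\sum_x\dot\sigma_l(x)=0$, any function $F$ of the arms satisfies

$$\frac{d}{ds}\mathbb EF=\sum_l\sum_x\dot\sigma_l(x)\,\mathbb E\big[F|_{A^l=x}-F|_{A^l=0}\big]. \tag{A7}$$

Taking $F=\nu$ gives $\dot n_s=P_s(m-m')+O(\epsilon U)$. In particular, $\dot n_s=O(U)$. Integration proves (b), with $P=\int_0^1P_s\,ds$.

*Part (c).* Apply (A7) to (A5), with $A^j=y$ fixed. The bracket in (A5) contributes at most $Cw(y)U/N$. For the main term, Taylor's theorem gives

$$\Pi_B(y;\nu^{y,x})-\Pi_B(y;\nu^{y,0})=D_m\Pi_B(y;n_s)(\nu^{y,x}-\nu^{y,0})+\text{remainder}.$$

The remainder is at most

$$C(1+|y|)^2\,\frac{|x|}{N}\,\big(|\nu^{y,x}-n_s|+|\nu^{y,0}-n_s|\big),$$

whose expectation is at most $CN^{-3/2}(1+|y|)^3(1+|x|)^2$. Use (A6) and sum over $x$ and $l\ne j$. Restoring the missing term $l=j$ in $m-m'$ costs at most $Cw(y)U/N$. After replacing $\Pi_B$ by $\Pi$, we obtain

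$$\|\dot R^j_s-D_m\Pi(\cdot;n_s)\,\dot n_s\|\le C\epsilon U . \tag{A8}$$

Integration proves (c).

*Part (d).* The derivative of $M(R^j_s)$ is $\vartheta_j^{-1}$ times the covariance of $y$ and $\dot R^j_s$ under $f_{R^j_s}$. By (a), (A8), and Lemma 5, we may replace this by the covariance of $y$ and $D_m\Pi(y;n_s)\dot n_s$ under the Gaussian density $g_{n_s}$, with error $O(\epsilon U)$. Since $g_n\propto e^{\Pi(\cdot;n)/\vartheta_j}$, the resulting expression is the derivative of the Gaussian mean $T(n_s)$. Integration proves (d). □

### A.4 Uniqueness and approximation

For a set $J$ of investors, let $\mathcal Z_J=\{\mathbf Q\in\mathcal Q:\Gamma^j(\mathbf Q,\cdot)=0\text{ for all }j\in J\}$.

**Lemma 8** (Uniqueness given the other investors)**.** *On $\mathcal Z_J$, the values of the investors in $J$ are a uniformly continuous function of the values of those outside $J$. There is exactly one mean-field fixed point.*

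*Proof.* Let $\mathbf Q,\mathbf Q'\in\mathcal Z_J$ agree outside $J$, and put $U=\|\mathbf Q-\mathbf Q'\|$. For $j\in J$,

$$Q^j=R^j+\frac{\rho_j}{1-\rho_j}\max R^j .$$

Lemmas 5(c) and 7(c) give $U\le C(|n-n'|+\epsilon U)$, so $U\le C|n-n'|$. Since $m_j=M(R^j)$ for $j\in J$, Lemma 7(b), Lemma 7(d), and (A1) give

$$\Big(I-\frac{|J|}{N}P\,\overline{DT}\Big)(n-n')=O(\epsilon|n-n'|).$$

For small $\epsilon_0$, this forces $n=n'$ and hence $U=0$. The map that deletes the coordinates in $J$ is thus continuous and injective on the compact set $\mathcal Z_J$. Its inverse is uniformly continuous.

The Bellman map $\mathbf Q\mapsto\mathbf Q+\Gamma(\mathbf Q)$ is continuous and preserves the cube of radius $\pi_{\max}/(1-\bar\rho)$. Brouwer's theorem gives a fixed point. All fixed points lie in $\mathcal Q$ by Lemma 6, so the case $J=\{1,\dots,N\}$ gives uniqueness. □

*Proof of Proposition 2.* Put $\epsilon'=N^{-1}+e^{-c/\delta^2}+e^{-cB^2}$, and evaluate all objects at $\mathbf Q^*$. The Fourier transforms of $g_n$ and $yg_n$ have uniform Gaussian decay. By Poisson summation, their cell-weighted sums over the full lattice differ from their integrals by $O(e^{-c/\delta^2})$. Lattice points outside $\mathcal X$ contribute $O(e^{-cB^2})$. Lemmas 5(c) and 7(a) now give

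$$m_j=M(R^j)=T(n)+O(\epsilon')\qquad\text{for all }j .$$

Since $m^*\in K$, we have $\operatorname{proj}m-m^*=P(m-m^*)$ for some $P$. By (A1),

$$(I-P\,\overline{DT})(n-m^*)=O(\epsilon'+|n-\operatorname{proj}m|).$$

It follows that

$$\max_j|m_j-m^*|\le C(\epsilon'+|n-\operatorname{proj}m|)\le C_0\sqrt{\epsilon'} \tag{A9}$$

for a uniform $C_0$. Let $d_K$ be the distance from $m^*$ to the boundary of $K$. If $C_0\sqrt{\epsilon'}>d_K/2$, the right side of (A9) is at most $2C_0^2\epsilon'/d_K$, and (7) holds.

Otherwise, $m$ lies in $K$ at distance at least $d_K/2$ from the boundary. Then $|\operatorname{proj}\bar A-\bar A|\le2|\bar A-m|^2/d_K$. Taking expectations gives $|n-m|\le C/(Nd_K)$, and the first inequality in (A9) proves (7). □

### A.5 A maximum principle for moving averages

A *relaxation kernel* is a positive measure $W$ on $[0,\infty)$, of mass at most one, that is a mixture of exponential distributions and a point mass at zero. Write $(W*F)(t)=\int F(t-u)\,W(du)$.

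**Lemma 9** (Negative feedback through a relaxation kernel)**.** *Let $W$ be a relaxation kernel, and let $F:(-\infty,0]\to\mathbb R$ be bounded and continuous. Suppose that, for all $t\le0$,*

$$F(t)=-\lambda(t)(W*F)(t)+e(t),\qquad 0\le\lambda(t)\le\bar\lambda,\qquad |e(t)|\le\bar e .$$

*Then $\sup|F|\le(1+\bar\lambda)\bar e$.*

*Proof.* Move the atom at zero to the left side and divide by $1+\lambda(t)W(\{0\})$. This preserves the hypotheses, so assume there is no atom and $W\ne0$. Such a kernel is a total-variation limit of finite mixtures of mass at most one. As $F$ is bounded, the difference can be absorbed in $e$. We may therefore assume that the Laplace transform is

$$\widehat W(s)=\sum_{i=1}^I\frac{w_i\kappa_i}{s+\kappa_i},\qquad w_i>0,\quad 0<\kappa_1<\dots<\kappa_I .$$

This function has a negative derivative between its poles. It has exactly $I-1$ zeros $-z_i$, with $z_i\in(\kappa_i,\kappa_{i+1})$, and $1/\widehat W$ has a negative residue at each. Partial fractions give

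$$\frac1{\widehat W(s)}=\frac1{\widehat W(0)}+b_0s+\sum_{i=1}^{I-1}\frac{b_i\,s}{s+z_i},\qquad b_0,b_i>0 .$$

Let $x=W*F$. It is bounded and continuously differentiable, and $\dot x$ is the convolution of $F$ with the finite signed measure whose transform is $s\widehat W(s)$. Multiplying the last display by $\widehat W$ and inverting the transform yields

$$F(t)=\frac{x(t)}{\widehat W(0)}+b_0\dot x(t)+\sum_ib_i\int_0^\infty z_ie^{-z_iu}\,[x(t)-x(t-u)]\,du .$$

For $\varrho>0$, let $t_\varrho$ maximize $x(t)+\varrho t$ on $(-\infty,0]$. Then $x(t_\varrho)-x(t_\varrho-u)\ge-\varrho u$ and $\dot x(t_\varrho)\ge-\varrho$. Hence

$$\Big(\frac1{\widehat W(0)}+\lambda(t_\varrho)\Big)x(t_\varrho)\le\bar e+\varrho\Big(b_0+\sum_i\frac{b_i}{z_i}\Big).$$

The factor on the left is at least one, and $x(t_\varrho)\to\sup x$ as $\varrho\to0$. So $\sup x\le\bar e$. The same argument for $-F$ gives $|x|\le\bar e$, and the claim follows. □

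### A.6 Limit paths are constant

A *limit path* with speeds $k_1,\dots,k_N\in[0,\infty]$ is a continuous map $\mathbf Q:(-\infty,0]\to\mathcal Q$ such that

$$\dot Q^j(y)=k_j\,f_{Q^j}(y)\,\Gamma^j(\mathbf Q,y)\ \text{ if }k_j<\infty,\qquad \Gamma^j(\mathbf Q,\cdot)=0\ \text{ if }k_j=\infty .$$

Write $n(t)=n(\mathbf Q(t))$. The *amplitude* of the path is $\Omega=\phi\sup_{s,t}|n(t)-n(s)|\le2L^2$.

**Lemma 10** (No persistent fluctuations)**.** *There is a uniform $r>0$ with the following property. Suppose that each interval $[a,2a]$, $0<a<\infty$, contains the speeds of at most $\chi N$ investors. Then every limit path with $\chi\Omega\le2r$ is constant.*

*Proof.* **Step 1: a common change of clock.** Run time at the rate $\sqrt{\det H(n(t))}$, which lies between two positive uniform constants. The time domain is still $(-\infty,0]$. Put $V^j=\max Q^j$, and let $Y^j=R^j+\rho_jV^j$ be the Bellman target. For $0<k_j<\infty$, the new equation is

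$$\dot Q^j=a_j\,(Y^j-Q^j),\qquad a_j(y,t)=\frac{k_jf_{Q^j(t)}(y)}{\sqrt{\det H(n(t))}},\qquad k_je^{-Cw(y)}\le a_j\le Ck_j . \tag{A10}$$

The path is bounded, so $Q^j(y,t)$ is a weighted average of the past values of $Y^j(y,\cdot)$. For $k_j=\infty$, it equals $Y^j(y,t)$. For $k_j=0$, it is constant.

Let $\operatorname{osc}$ denote oscillation over time. In all three cases,

$$\operatorname{osc}Q^j(y)\le\operatorname{osc}R^j(y)+\bar\rho\operatorname{osc}V^j,\qquad \operatorname{osc}V^j\le\max_{|y|\le C}\operatorname{osc}Q^j(y).$$

Let $U=\sup_{s,t}\|\mathbf Q(t)-\mathbf Q(s)\|$. Since $\bar\rho<1$, these inequalities and Lemma 7(c) give $U\le C(\Omega+\epsilon U)$. Therefore

$$U\le C\Omega . \tag{A11}$$

The error terms in Lemma 7(b)–(d) are thus $O(\epsilon\Omega)$ between any two dates. Also, $\operatorname{osc}Y^j=O(\Omega)$, and $\Gamma^j=O(\Omega)$ whenever $k_j>0$.

For a horizon $\ell>0$, define

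$$\omega(\ell)=\phi\sup_{|t-s|\le\ell}|n(t)-n(s)| .$$

The values of investors with finite speed are Lipschitz in time. By Lemma 8, the other values are uniformly continuous. So $\omega(0+)=0$. Being nondecreasing and subadditive, $\omega$ is continuous. It tends to $\Omega$ as $\ell\to\infty$.

Set $\psi(x)=x$ for $0\le x<1$, $\psi(x)=(1+\log x)^{-2}$ for $1\le x<\infty$, and $\psi(\infty)=0$. Fix $\ell$, and call investor $j$ *slow* if $k_j\ell<1$ and *fast* otherwise. By (A10) and Lemma 5(c), a slow investor satisfies

$$m_j(t)-m_j(s)=O(\psi(k_j\ell)\,\Omega)\qquad\text{for }|t-s|\le\ell . \tag{A12}$$

Steps 2–4 show that each fast investor has a relaxation kernel $W_j$ of mass one and a constant vector $b_j$ such that, for all $t\le0$,

$$m_j(t)=b_j+(W_j*T(n))(t)+O(\mathcal E_j),\qquad \mathcal E_j=\omega(\ell)^2+\big(\epsilon+\psi(k_j\ell)\big)\Omega . \tag{A13}$$

For $k_j=\infty$, this is Lemma 7(d), with $W_j$ the point mass at zero. So assume $1\le k_j\ell<\infty$ and drop the index $j$. Write

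$$\psi=\psi(k\ell),\qquad \beta=\omega(\ell)+(\epsilon+\psi)\Omega .$$

Because $\omega(\ell)\le\Omega\le2L^2$, we have $\beta^2+\epsilon\beta+\psi\Omega\le C\mathcal E$.

**Step 2: fast investors track their targets.** The average that defines $Q(y,t)$ gives dates before $t-\ell$ a total weight of at most

$$\exp\big(-k\ell\,e^{-Cw(y)}\big)\le C\,w(y)^2\,\psi . \tag{A14}$$

To verify (A14), suppose first that $e^{-Cw(y)}\ge(k\ell)^{-1/2}$. Then the left side is at most $e^{-\sqrt{k\ell}}\le C\psi$. Otherwise $\log(k\ell)\le2Cw(y)$, and $w^2\psi$ is bounded below.

Let $V^\circ(t)=\max R(\cdot,t)/(1-\rho)$ and $\Delta_V=\sup_t|V(t)-V^\circ(t)|$. By Lemmas 7(c) and 5(c), both $R$ and $V^\circ$ change by $O(\beta)$ over lags up to $\ell$, and by $O(\Omega)$ over any lag. Averaging and using (A14),

$$|Q(y,t)-R(y,t)-\rho V^\circ(t)|\le\rho\,\Delta_V+O(\beta).$$

The maximum of $R+\rho V^\circ$ is $V^\circ$, and the maximizers of $Q$ and $R$ lie in a uniform ball. Hence $\Delta_V\le\rho\Delta_V+C\beta$, so $\Delta_V=O(\beta)$. We conclude that, for all $t$ and $|t-s|\le\ell$,

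$$\Gamma(y,t)=O(\beta),\qquad Y(y,t)-Y(y,s)=O(\beta). \tag{A15}$$

**Step 3: freezing the update rates.** Fix $t$, and put $n_0=n(t)$, $T_0=T(n_0)$, $H_0=H(n_0)$, and $g=g_{n_0}$. Define

$$a_0(y)=\frac{k\,g(y)}{\sqrt{\det H_0}},\qquad \widehat Q(y,s)=\int_0^\infty a_0(y)\,e^{-a_0(y)u}\,Y(y,s-u)\,du .$$

Since $a_0\ge ke^{-Cw}$, the bound (A14) also applies to $e^{-a_0\ell}$.

For $s\in[t-\ell,t]$, Lemma 7(a) and (A15) give $Q(\cdot,s)=\Pi(\cdot;n_0)+\rho V(t)+O(\beta+\epsilon)$. By Lemma 5(c) and (d), and the Lipschitz continuity of $\log\det H$,

$$\Big|\log\frac{a(y,s)}{a_0(y)}\Big|\le b(y):=C\,w(y)^d\,(\beta+\epsilon).$$

Moreover,

$$\frac{d}{ds}(Q-\widehat Q)=-a_0\,(Q-\widehat Q)+(a-a_0)\,\Gamma .$$

At date $t-\ell$, both $Q$ and $\widehat Q$ are averages of $Y$, so they differ by $O(\Omega)$.

If $b(y)\le1$, then $|a-a_0|\le2b(y)a_0$. Variation of constants gives $Q(y,t)-\widehat Q(y,t)=O(\psi\Omega)+b(y)\,O(\beta)$. If $b(y)>1$, the same bound holds, because (A14) and (A15) put both $Q(y,t)$ and $\widehat Q(y,t)$ within $O(\beta)$ of $Y(y,t)$. In either case,

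$$Q(y,t)-\widehat Q(y,t)=O(\mathcal E). \tag{A16}$$

**Step 4: the mean schedule is a moving average.** Apply Lemma 5(c) with $q=Q(\cdot,t)$ and $q'=Y(\cdot,t)$. The Boltzmann density of $q'$ is that of $R(\cdot,t)$. By Lemmas 7(a) and 5, replacing this density by $g$ and its mean by $T_0$ in the covariance costs $O(\epsilon\beta)$. With (A16), we obtain

$$m_j(t)=M(R(\cdot,t))+\vartheta^{-1}\Big\langle g\,(y-T_0)\,\big(\widehat Q(y,t)-Y(y,t)\big)\Big\rangle+O(\mathcal E). \tag{A17}$$

By Lemma 7(c), $Y(y,t-u)-Y(y,t)=q_u(y)+O(\epsilon\Omega)$, where

$$q_u(y)=\Pi(y;n(t-u))-\Pi(y;n_0)+\rho\,[V(t-u)-V(t)]$$

is a quadratic polynomial with coefficients $O(\Omega)$. Up to $O(\epsilon\Omega)$, the grid sum in (A17) is therefore $\langle G\rangle$, with

$$G(y)=g(y)\,(y-T_0)\int_0^\infty a_0(y)\,e^{-a_0(y)u}\,q_u(y)\,du .$$

We have $\nabla(a_0e^{-a_0u})=a_0e^{-a_0u}(1-a_0u)\nabla\log g$, whose norm integrates over $u$ to at most $|\nabla\log g|$. Thus $|G|+|\nabla G|\le C\Omega e^{-c|y|^2}$, whatever the value of $k$. Lemma 5(a) replaces $\langle G\rangle$ by $\int G$ at a cost of $O(\epsilon\Omega)$.

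Both $g$ and $a_0$ are even about $T_0$, so only the odd part of $q_u$ contributes to $\int G$. In particular, the continuation value drops out. By (2), the odd part is

$$(y-T_0)^\top H(n(t-u))\,\big[T(n(t-u))-T_0\big].$$

Substitute $y=T_0+\sqrt\vartheta\,H_0^{-1/2}Z$, with $Z$ standard normal in $\mathbb R^3$. Then $a_0$ becomes

$$\kappa(Z)=k\,(2\pi\vartheta)^{-3/2}e^{-|Z|^2/2}.$$

This does not depend on $t$, which is the purpose of the change of clock. Define

$$W_j(du)=\mathbb E\big[Z_1^2\,\kappa(Z)\,e^{-\kappa(Z)u}\big]\,du ,$$

a relaxation kernel of mass one. By rotational symmetry, $\mathbb E[ZZ^\top\kappa e^{-\kappa u}]$ is a multiple of the identity. Hence

$$\vartheta^{-1}\!\int G=\int H_0^{-1}H(n(t-u))\,\big[T(n(t-u))-T_0\big]\,W_j(du).$$

The integrand differs from $T(n(t-u))-T_0$ by $O(\omega(\ell)^2)$ for $u\le\ell$, and by $O(\Omega)$ for $u>\ell$. By (A14), $W_j((\ell,\infty))=O(\psi)$. Substituting in (A17),

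$$m_j(t)=\big[M(R(\cdot,t))-T(n(t))\big]+(W_j*T(n))(t)+O(\mathcal E).$$

The bracket is constant in $t$ up to $O(\epsilon\Omega)$, by Lemma 7(d). This proves (A13).

**Step 5: market clearing.** Define

$$W=\frac1N\sum_{j\text{ fast}}W_j,\qquad \Psi(\ell)=\frac1N\sum_j\psi(k_j\ell),\qquad \bar{\mathcal E}=\omega(\ell)^2+(\epsilon+\Psi(\ell))\,\Omega .$$

Then $W$ is a relaxation kernel. Fix a lag $u\in(0,\ell]$ and let $F(t)=T(n(t))-T(n(t-u))$. Combining (A12), (A13), and Lemma 7(b),

$$n(t)-n(t-u)=P(t)\,(W*F)(t)+O(\bar{\mathcal E}). \tag{A18}$$

By (A1),

$$F(t)=\overline{DT}(t)\,P(t)\,(W*F)(t)+O(\bar{\mathcal E}).$$

The matrix in this equation is bounded and lower triangular with nonpositive diagonal. Lemma 9 bounds the first coordinate of $F$ by $C\bar{\mathcal E}$. Its contribution to the other two equations can then be absorbed in the error. Repeating the argument for the second and third coordinates gives $\sup|F|\le C\bar{\mathcal E}$. By (A18), there is a uniform $C_1$ such that

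$$\omega(\ell)\le C_1\big[\omega(\ell)^2+(\epsilon+\Psi(\ell))\,\Omega\big]\qquad\text{for all }\ell>0 . \tag{A19}$$

**Step 6: from short horizons to long ones.** Group the investors with finite positive speed by the dyadic interval that contains $k_j\ell$. This gives

$$\Psi(\ell)\le\chi\sum_{i\in\mathbb Z}\ \sup_{[2^i,2^{i+1}]}\psi=C_2\,\chi ,$$

where $C_2$ is a finite absolute constant. Choose $r$ and $\epsilon_0$ so that

$$C_1^2\,(2L^2\epsilon_0+2C_2r)<\tfrac14,\qquad 2C_1\epsilon_0<1 .$$

Then (A19) excludes the value $\omega(\ell)=1/(2C_1)$. Since $\omega$ is continuous and starts at zero, $\omega(\ell)<1/(2C_1)$ for all $\ell$. Absorbing the quadratic term in (A19) gives

$$\omega(\ell)\le2C_1\,(\epsilon+\Psi(\ell))\,\Omega .$$

Let $\ell\to\infty$. There are finitely many investors, so $\Psi(\ell)\to0$. We obtain $\Omega\le2C_1\epsilon\,\Omega$, and so $\Omega=0$. By (A11), the path is constant. □

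### A.7 Stochastic convergence and lock-in

*Proof of Proposition 1.* Lemma 8 gives existence and uniqueness. Fix a sample path on which (6) holds, the noise series in (A4) converge, and $\mathbf Q_t\in\mathcal Q$ for large $t$.

For each $j$, let $J_j=\{i:c_{ij}=\infty\}$. We prove $\Gamma^j(\mathbf Q_t,\cdot)\to0$ by induction on $|J_j|$. If $i\in J_j$, then $J_i$ is a proper subset of $J_j$. We may therefore assume that the residuals of all investors in $J=J_j$ tend to zero. By compactness, the distance from $\mathbf Q_t$ to $\mathcal Z_J$ tends to zero.

Use investor $j$'s clock $s_t=\sum_{t'<t}\alpha_{j,t'}$, and set $\bar{\mathbf Q}(s)=\mathbf Q_t$ on $[s_t,s_{t+1})$. For $i\notin J$, we have $\alpha_{i,t}=(c_{ij}+o(1))\alpha_{j,t}$. By (A4),

$$\bar Q^i(s+u)-\bar Q^i(s)-\int_s^{s+u}h\,c_{ij}\,f_{\bar Q^i}\,\Gamma^i(\bar{\mathbf Q},\cdot)\,ds'\longrightarrow0\qquad(s\to\infty),$$

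uniformly for $u$ in bounded sets.

Take any sequence of dates $t\to\infty$, and consider the shifted paths $\bar{\mathbf Q}(s_t+\cdot)$. Their components outside $J$ are bounded and asymptotically equi-Lipschitz. Along a subsequence, these components converge locally uniformly on $(-\infty,0]$ to a Lipschitz path. The shifted paths approach $\mathcal Z_J$, so by Lemma 8 the components in $J$ also converge locally uniformly, to a continuous path.

The limit is a limit path with speeds $k_i=hc_{ij}$. Finite positive speeds satisfy $k_i/k_l=c_{il}$, so the hypothesis of Lemma 10 on speeds holds. By (6) and Lemma 7(a), its amplitude satisfies $\chi\Omega\le r+C\epsilon\le2r$, after a last reduction of $\epsilon_0$. The path is therefore constant. Since $k_j=h>0$, investor $j$'s residual vanishes on it, including at its endpoint. The sequence of dates was arbitrary, so $\Gamma^j(\mathbf Q_t,\cdot)\to0$.

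Every limit point of $\mathbf Q_t$ is thus a fixed point, and $\mathbf Q_t\to\mathbf Q^*$. □

*Proof of Proposition 3.* Constants in this proof need not be uniform. Take $\mathcal U\subset\mathcal Q$ so small that $\phi n$ and $\phi m$ each vary by at most $r$ on it. The mean dynamics $\dot Q^j=c_j\sigma_j\Gamma^j$ are locally Lipschitz. By Lemmas 10 and 8, their only solution on $(-\infty,0]$ that lies in $\mathcal U$ is the constant $\mathbf Q^*$.

This fact implies stability. Otherwise, solutions starting arbitrarily near $\mathbf Q^*$ would reach the boundary of some smaller ball, at first hitting times that tend to infinity. Shifting these times to zero and applying the Arzelà–Ascoli theorem would give a solution on $(-\infty,0]$ in $\mathcal U$ that ends on that boundary. The same shifting argument shows that solutions that remain in $\mathcal U$ converge to $\mathbf Q^*$ uniformly.

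Choose $\mathcal U^{\rm in}$, of radius $\varrho$, so that solutions starting in it stay within half the radius of $\mathcal U$. Choose $s_0\ge1$ so that they are within $\varrho/2$ of $\mathbf Q^*$ from time $s_0$ onward. By enlarging $C'$, we may assume that $\sum_{t\ge b}\bar\alpha_t^2$ is small. Split the dates after $b$ into blocks on which $\sum\bar\alpha_t\in[s_0,s_0+1]$.

Consider a block that starts in $\mathcal U^{\rm in}$. Gronwall's inequality bounds the distance between (A4) and the solution with the same starting point by a constant times

$$\sup_{t\ge b}\bar\alpha_t+\max_j\sup_{t\ge b}\Big|\sum_{t'=b}^t\alpha_{j,t'}\upsilon^j_{t'+1}\Big| .$$

By Doob's maximal inequality, this bound is below $\varrho/2$ with conditional probability at least $1-C'\sum_{t\ge b}\bar\alpha_t^2$. On that event, each block stays in $\mathcal U$ and ends in $\mathcal U^{\rm in}$. Then (6) holds, and Proposition 1 gives convergence. For a stopping time, condition on its value. □

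### A.8 Proof of the theorem and the uninformed-AI case

*Proof of Theorem 4.* Under (8), the event (6) is certain. Propositions 1 and 2 give convergence and the error bound.

Case 1 follows from $\chi\le1$. For the other cases, note that $\phi\operatorname{diam}K\le2L^2$. In case 2, $c_{ij}\in\{0,\infty\}$ for $i\ne j$, so $\chi=1/N\le r/(2L^2)$. In case 3, $\chi\le1/D+1/N\le2/D\le r/(2L^2)$. □

When AI investors have no private signal, delete the coordinate $y_1$ and set $\tau_A=0$, so that $\zeta=\bar\beta^M_\eta\ge0$. Expression (A2) reduces to its first term. The second-moment matrix of $(p_\nu,1)$ is uniformly positive definite, and $DT$ is a nonpositive multiple of the identity. In Step 4, $Z$ is two-dimensional and $(2\pi\vartheta)^{-3/2}$ becomes $(2\pi\vartheta)^{-1}$. Every other step is unchanged, so Propositions 1–3 and Theorem 4 also hold for AI investors who learn only from prices.
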